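# The Null Limit of the MixCIT Statistic on Mixed-Type Data: A Correction with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Gan and Ghosal (2026) test conditional independence with a local-polynomial debiased nearest-neighbor statistic $\Delta_n^{(p)}$. Their main theorem asserts that $\sqrt n\,\Delta_n^{(p)}\Rightarrow N(0,\tau_p^2)$ under the null, with $\tau_p^2>0$. This statement is false. We show that under its hypotheses $\sqrt n\,\Delta_n^{(p)}\to0$ in probability, so the convergence holds only with $\tau_p^2=0$. We then prove a corrected Gaussian limit. Standardized by its conditional mean and variance, the statistic is asymptotically normal, with Berry–Esseen rate $(k/n)^{1/5}$, whenever the number of neighbors satisfies $\log n\ll k\ll n$. One argument, based on two lemmas, covers all continuous and mixed regimes. The same decomposition gives the chi-squared-type limit in the discrete regime.

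***Keywords:*** Conditional independence, Nearest neighbors, Local polynomials, Martingale central limit theorem

## 1 Introduction

Let $(X_i,Y_i,Z_i)$, $1\le i\le n$, be independent copies of $(X,Y,Z)$, and consider the hypothesis $H_0:Y\perp\!\!\!\perp X\mid Z$. The MixCIT statistic $\Delta_n^{(p)}$ of Gao, Gan and Ghosal (2026), henceforth GGG, measures whether responses are more alike among neighbors in $(Z,X)$ than among neighbors in $Z$. Their main result is Theorem 2, which collects Theorems 9, 11 and 13 of their appendix. It states that if $(Z,X)$ has a continuous component, then under $H_0$

$$\sqrt n\,\Delta_n^{(p)}\Rightarrow N(0,\tau_p^2),\qquad \tau_p^2>0. \tag{1}$$

The positivity claim is false, so (1) cannot be proved at its stated strength. We give a short proof of the convergence with the correct constant, which is zero, and of a nondegenerate Gaussian limit at a finer scale.

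### 1.1 Background and Earlier Approaches

**A single neighbor.** The statistic descends from the coefficient of Azadkia and Chatterjee (2021) and its kernel version (Huang, Deb and Sen, 2022). Gao, Han and Li (2026) prove a $\sqrt n$ central limit theorem for the former, which uses one neighbor per point. The hypotheses of (1) instead require the number of neighbors to diverge.

**A growing number of neighbors.** For unconditional independence, Deb, Ghosal and Sen (2020) condition on the graph and obtain a normal limit for graphs of polylogarithmic degree. Lin and Han (2023) show that using many neighbors shrinks the null variance of Chatterjee's coefficient. The preprint *Boundary effects and graph design in boosted Chatterjee rank tests* (2026) extends their limit theorem to $o(n)$ neighbors. There is also a close precedent for our correction. Shi, Drton and Han (2022) found that the $\sqrt n$ null variance of the Dette–Siburg–Stoimenov estimator vanishes, and Azadkia and Dette (2026) obtained its nondegenerate limit.

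**Mixed discrete-continuous data.** GGG treat three regimes separately, in more than forty lemmas, using Poisson approximation, overlap integrals and stabilization. We know of no other analysis of their statistic.

### 1.2 Approach and Contributions

As in Deb, Ghosal and Sen (2020), we condition on the covariates. The statistic becomes a weighted sum over pairs of independent responses, which we split by the decomposition of Hoeffding (1948). The linear part is governed by the difference between the column sums of two weight matrices. Both column sums tend to one, so this part vanishes at the $\sqrt n$ scale. The quadratic part has variance $O(1/(nk))$.

The column-sum limit is a one-sample form of the fact that matching weights estimate a density ratio (Lin, Ding and Han, 2023; Lin and Han, 2022). The martingale treatment of quadratic forms follows Hall (1984) and de Jong (1987). We prove the versions we need.

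**Contribution 1: The limit at the $\sqrt n$ scale.** We prove that $\sqrt n\,\Delta_n^{(p)}\to0$ in every model satisfying the hypotheses of (1).

**Contribution 2: A corrected Gaussian limit.** We prove asymptotic normality, with a rate, under the exact conditional standardization. Beyond Bernstein's inequality, the only outside result used is a classical martingale Berry–Esseen bound.

**Contribution 3: The bias condition.** We give a condition under which centering is unnecessary, and show that the condition of GGG does not suffice for this.

### 1.3 Organization

Section 2 defines the statistic and lists the assumptions. Section 3 states the results, and Section 4 discusses their limits. The proofs are in Appendices A–D. No lemma of GGG is used.

## 2 The Test Statistic for Data of Mixed Types

Each of $Z$ and $X$ has a discrete part with finitely many values and a continuous part, of dimension $d_Z$ and $d_X$ respectively. Either part may be absent. Put $D=d_Z+d_X$. Fix an integer $p\ge0$ and a bounded, symmetric, measurable kernel $K$ on the range of $Y$, and write $k=k_n$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

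### 2.1 Neighborhoods and Weights

Let $T$ stand for $(Z,X)$, the *fine* side, or for $Z$, the *coarse* side. Let $d$ be its number of continuous coordinates. Differences and shifts of $T$ act on these coordinates. The distance $|t-t'|$ is Euclidean if the discrete parts agree, and infinite otherwise.

Suppose $d\ge1$. Let $\mathcal N_i$ consist of the $k$ indices $j\ne i$ with $T_j$ nearest to $T_i$. Put $h=(k/n)^{1/d}$ and $U_{ij}=(T_j-T_i)/h$, with $|U_{ij}|=\infty$ if the discrete parts differ.

Let $q(u)$ be a vector of distinct monomials of degree at most $p$ in $u\in\mathbb R^d$, with first entry $1$. We require it to contain every such monomial in the continuous coordinates of $Z$. This covers the bases in both Section 2 and Appendix F of GGG. With $e_0=(1,0,\dots,0)^\top$, the least-squares intercept has weights

$$w_{ij}=\frac1k\,e_0^\top M_i^{-1}q(U_{ij})\,\mathbf 1\{j\in\mathcal N_i\},\qquad M_i=\frac1k\sum_{j\in\mathcal N_i}q(U_{ij})q(U_{ij})^\top. \tag{2}$$

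Rescaling the regressors does not change an intercept, so these are the weights of GGG, who scale by the neighbor radius.

If $d=0$, then $w_{ij}$ is uniform on $\{j\ne i:T_j=T_i\}$. Undefined rows are set to zero. With probability tending to one there are none.

### 2.2 The Statistic and Its Decomposition

Write $w^F,w^C$ for the fine and coarse weights and $h_F,h_C$ for the corresponding values of $h$. Put $a_{ij}=w^F_{ij}-w^C_{ij}$ and $b_{ij}=a_{ij}+a_{ji}$. The statistic is

$$\Delta_n^{(p)}=\frac1n\sum_{i\ne j}a_{ij}K(Y_i,Y_j)=\frac1n\sum_{i<j}b_{ij}K(Y_i,Y_j).$$

Let $P_z$ be the law of $Y$ given $Z=z$, and define

$$\kappa(y,z)=\int K(y,y')\,P_z(dy'),\qquad m(z,z')=\int\kappa(y,z')\,P_z(dy),$$

$$H_{z,z'}(y,y')=K(y,y')-\kappa(y,z')-\kappa(y',z)+m(z,z'),\qquad v(z,z')=\iint H_{z,z'}^2\,dP_z\,dP_{z'}.$$

Both $m$ and $v$ are symmetric. Let $\mathcal G$ be generated by all the $(Z_i,X_i)$. Under $H_0$ and given $\mathcal G$, the $Y_i$ are independent with laws $P_{Z_i}$. Substituting the definition of $H$ gives

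$$n\big(\Delta_n^{(p)}-B_n\big)=\sum_i\ell_i+\sum_{i<j}g_{ij}, \tag{3}$$

where

$$B_n=\frac1n\sum_{i,j}a_{ij}m(Z_i,Z_j),\qquad \ell_i=\sum_jb_{ij}\{\kappa(Y_i,Z_j)-m(Z_i,Z_j)\},\qquad g_{ij}=b_{ij}H_{Z_i,Z_j}(Y_i,Y_j).$$

Given $\mathcal G$, each $\ell_i$ is centered and each $g_{ij}$ integrates to zero in either response. The terms in (3) are therefore orthogonal. Hence $B_n=\mathbb E[\Delta_n^{(p)}\mid\mathcal G]$ and

$$\tau_n^2:=n\operatorname{Var}\big(\Delta_n^{(p)}\mid\mathcal G\big)=\frac1n\sum_i\mathbb E[\ell_i^2\mid\mathcal G]+\frac1n\sum_{i<j}b_{ij}^2\,v(Z_i,Z_j). \tag{4}$$

### 2.3 Standing Assumptions

**Assumption 1 (Design).** On each side with $d\ge1$, $T$ has a bounded, almost everywhere continuous density $f$ with respect to counting measure times Lebesgue measure. Moreover, $P(|T-t|\le r)\ge cr^d$ for all $t$ in the support and $0<r\le1$.

**Assumption 2 (Null hypothesis and smoothness).** $H_0$ holds. If $d_Z\ge1$, the following also hold on the support of $Z$.

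(i) There are polynomials $Q_{y,z}$ of degree at most $p$ such that, for all $y$ and all $z,z'$ with the same discrete part,

$$|\kappa(y,z')-\kappa(y,z)|\le C|z'-z|,\qquad |\kappa(y,z')-Q_{y,z}(z'-z)|\le C|z'-z|^{p+1}.$$

(ii) The map $z\mapsto\int\phi\,dP_z$ is continuous for every bounded measurable $\phi$.

**Assumption 3 (Number of neighbors).** $k/\log n\to\infty$ and $k/n\to0$.

Let $\pi(z,x)=P(X=x\mid Z=z)$, which is zero when $d_X\ge1$.

**Condition 1 (Nondegeneracy).** $\gamma:=\mathbb E\big[v(Z,Z)\{1-\pi(Z,X)\}\big]>0$.

**Remark 1 (Comparison with the hypotheses of GGG).** Their hypotheses imply Assumptions 1–3 in each regime. Their densities are continuous and bounded above and below on compact sets with $C^2$ boundary, which gives Assumption 1. Assumption 2(i) is the Taylor bound from their $C^{p+1}$ condition, and (ii) is their continuity against bounded test functions. We use (ii) only for Theorem 2(c), and continuous test functions suffice there if $K$ is continuous.

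Their non-cancellation conditions require $\sigma^2(z):=\operatorname{Var}_{P_z}\kappa(Y,z)>0$ on a set of positive probability on which $X$ is not determined by $Z$. This implies Condition 1 whenever $K$ is positive semidefinite, as the indicator kernel and characteristic kernels are. Indeed, put $\varphi=\kappa(\cdot,z)-m(z,z)$. If $v(z,z)=0$, then $K(y,y')=m(z,z)+\varphi(y)+\varphi(y')$ almost everywhere. For every real $t$,

$$0\le\iint K(y,y')\{1+t\varphi(y)\}\{1+t\varphi(y')\}\,dP_z\,dP_z=m(z,z)+2t\sigma^2(z),$$

which forces $\sigma^2(z)=0$. For other kernels, Condition 1 is a separate hypothesis.

## 3 Asymptotic Properties Under the Null

### 3.1 Discrete Neighborhoods: A Weighted Chi-Squared Limit

When $D=0$ the statistic does not depend on $p$, and we write $\Delta_n$. The next result is Theorem 1 of GGG, with the operator made explicit.

**Theorem 1 (Null limit: discrete case).** *Let $D=0$. Under $H_0$, $n\Delta_n\Rightarrow\sum_r\lambda_r(N_r^2-1)$. Here the $N_r$ are independent standard normals, and the $\lambda_r$ are the eigenvalues of the integral operator on $L^2(P)$ with kernel*

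$$J\big((z,x,y),(z',x',y')\big)=\mathbf 1\{z=z'\}\left\{\frac{\mathbf 1\{x=x'\}}{P(Z=z,X=x)}-\frac1{P(Z=z)}\right\}H_{z,z}(y,y').$$

### 3.2 Continuous and Mixed Neighborhoods: The Gaussian Limit

**Theorem 2 (Null limit: debiased statistic).** *Let $D\ge1$, and let Assumptions 1–3 hold.*

*(a) With probability tending to one, $|B_n|\le C(k/n)^{(p+1)/D}$, and $B_n=0$ if $d_Z=0$.*

*(b) $\tau_n^2\to0$ in probability.*

*(c) Under Condition 1, with probability tending to one, $\tau_n^2\ge c/k$ and*

$$\sup_t\left|P\left(\frac{\sqrt n\,(\Delta_n^{(p)}-B_n)}{\tau_n}\le t\;\Big|\;\mathcal G\right)-\Phi(t)\right|\le C\left(\frac kn\right)^{1/5}.$$

**Corollary 1 (Uncentered statistic).** *Let $D\ge1$, and let Assumptions 1–3 hold.*

*(i) If $d_Z=0$ or $\sqrt n\,(k/n)^{(p+1)/D}\to0$, then $\sqrt n\,\Delta_n^{(p)}\to0$ in probability.*

*(ii) Assume Condition 1. If $d_Z=0$ or $\sqrt{nk}\,(k/n)^{(p+1)/D}\to0$, then $\sqrt n\,\Delta_n^{(p)}/\tau_n\Rightarrow N(0,1)$.*

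The rate condition in (i) is that of GGG, so (i) disproves (1). For $k\asymp n^\alpha$, the rate condition in (ii) reads $\alpha<(2p+2-D)/(2p+2+D)$. This permits some $\alpha>0$ for every order $p\ge\lceil D/2\rceil$ in their Theorem 2. Some strengthening of their rate condition is unavoidable.

**Proposition 3 (Rescaling alone does not repair (1)).** *Let $Z$ be uniform on $[0,1]$, and let $Y\in\{-1,1\}$ satisfy $\mathbb E[Y\mid Z]=Z^2/2$. Let $X$ be a fair coin independent of $(Y,Z)$. Take $K(y,y')=\mathbf 1\{y=y'\}$ and $p=1$. There is a sequence $k_n$ for which all hypotheses of (1) hold and $P(\Delta_n^{(1)}>0)\to1$.*

**Remark 2 (Where the positive variance came from).** In Appendix H of GGG, the limiting variance is a multiple of $\mathcal I^{(p)}-1$, where

$$\mathcal I^{(p)}=\omega^{-1}\iint\Lambda(u)\Lambda(u-r)\,du\,dr.$$

Here $\omega$ is the volume of the unit ball, and $\Lambda$ is the equivalent kernel, extended by zero outside that ball. Since $\int\Lambda=\omega$, Fubini's theorem gives $\mathcal I^{(p)}=\omega$. However, $k$ neighbors in the unit ball have density $k/\omega$, whereas Step 3 of their fine–fine overlap lemma in Appendix F uses $k$. Restoring the factor gives $\mathcal I^{(p)}=1$, and hence variance zero.

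The positivity proofs in their Appendices F and G identify $\tau_p^2$ with the variance of a single limiting score. This is a different quantity from the sum of covariances that defines $\tau_p^2$.

## 4 Discussion

The corrected theorem has two limitations. First, $\tau_n$ is given exactly by (4), but it depends on the covariates and on the unknown laws $P_z$. We do not derive a deterministic equivalent or an estimator. A test calibrated by Corollary 1(ii) needs $\widehat\tau_n/\tau_n\to1$, and we do not claim this for the estimator of GGG.

Second, we treat only the null hypothesis. The proof of the $n^{-1/4}$ detection threshold in Theorem 4 of GGG relies on $\tau_p^2>0$, so that result needs a new analysis.

## Appendix A Preliminaries on Normal Approximation

We use the following bound of Heyde and Brown (1970); see also Haeusler (1988). Let $\xi_1,\dots,\xi_n$ be martingale differences for a filtration $(\mathcal F_j)$, with finite fourth moments. Put $V=\sum_j\mathbb E[\xi_j^2\mid\mathcal F_{j-1}]$, and suppose $\sigma^2=\mathbb EV>0$. Then, for an absolute constant $C$,

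$$\sup_t\Big|P\Big(\sum_j\xi_j\le\sigma t\Big)-\Phi(t)\Big|\le C\left(\frac{\sum_j\mathbb E\xi_j^4+\operatorname{Var}V}{\sigma^4}\right)^{1/5}. \tag{5}$$

**Lemma 1 (Linear plus quadratic forms).** *Let $Y_1,\dots,Y_n$ be independent, and let*

$$S=\sum_i\ell_i(Y_i)+\sum_{i<j}g_{ij}(Y_i,Y_j),\qquad \mathbb E\ell_i=\mathbb E[g_{ij}\mid Y_i]=\mathbb E[g_{ij}\mid Y_j]=0.$$

*Suppose $|\ell_i|\le L$ and $|g_{ij}|\le\beta_{ij}$, where $\beta$ is a symmetric matrix with nonnegative entries and row sums at most $L$. If $\sigma^2=\operatorname{Var}S>0$, then*

$$\sup_t|P(S\le\sigma t)-\Phi(t)|\le C\left(\frac{L^2(\sigma^2+\|\beta\|_F^2)}{\sigma^4}\right)^{1/5},$$

*where $\|\cdot\|_F$ is the Frobenius norm and $C$ is absolute.*

*Proof.* Put $s_i=(\mathbb E\ell_i^2)^{1/2}$, and let $\Gamma=\beta^2$ be the matrix square. Since $\beta$ is symmetric with absolute row sums at most $L$, its operator norm is at most $L$. Also $|s|^2\le\sigma^2$ by orthogonality. Hence

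$$|\beta s|^2\le L^2\sigma^2,\qquad\|\Gamma\|_F^2\le L^2\|\beta\|_F^2. \tag{6}$$

The variables $\xi_j=\ell_j+\sum_{i<j}g_{ij}$ are martingale differences for the filtration generated by $Y_1,\dots,Y_n$, and they sum to $S$. Given $Y_j$, the terms $g_{ij}$ with $i<j$ are independent and centered. Their sum thus has fourth moment at most $3(\sum_i\beta_{ij}^2)^2=3\Gamma_{jj}^2$. Therefore

$$\sum_j\mathbb E\xi_j^4\le8L^2\sigma^2+24\|\Gamma\|_F^2.$$

Expanding the squares gives $V=|s|^2+\sum_i\phi_i+2\sum_{i<l}\psi_{il}$, where

$$\phi_i=\sum_{j>i}\mathbb E[2\ell_jg_{ij}+g_{ij}^2\mid Y_i],\qquad\psi_{il}=\sum_{j>l}\mathbb E[g_{ij}g_{lj}\mid Y_i,Y_l].$$

We have $|\phi_i|\le2(\beta s)_i+\Gamma_{ii}$ and $|\psi_{il}|\le\Gamma_{il}$. Each $\psi_{il}$ integrates to zero in either argument, so all the $\phi_i$ and $\psi_{il}$ are uncorrelated. It follows that

$$\operatorname{Var}V\le8|\beta s|^2+2\|\Gamma\|_F^2.$$

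Now apply (5) and (6). ∎

## Appendix B The Local-Polynomial Weights

We will use an *averaging principle*. Let $\Omega_n$ be events with $P(\Omega_n)\to1$. Suppose the variables $R_{ni}\mathbf 1_{\Omega_n}$, $1\le i\le n$, are identically distributed and bounded by a constant, and $R_{n1}\to0$ in probability. Then $n^{-1}\sum_i|R_{ni}|\to0$ in probability. This follows by taking expectations on $\Omega_n$.

Fix $A$ so large that $cA^d\ge2$ on each side with $d\ge1$, where $c$ is the constant of Assumption 1. Parts (i) and (ii) below are versions of standard facts about local polynomials (Tsybakov, 2009, Section 1.6). Part (iii) is the reason (1) fails.

**Lemma 2 (Rows and columns).** *Under Assumptions 1 and 3, consider a side with $d\ge1$. There are permutation-invariant events $\Omega_n\in\mathcal G$ with $P(\Omega_n)\to1$ on which, for all $i,j$:*

*(i) $\#\{l:|U_{il}|\le A\}\le Ck$ and $|w_{ij}|\le(C/k)\mathbf 1\{|U_{ij}|\le A\}$;*

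*(ii) $\sum_lw_{il}\,q(U_{il})=e_0$.*

*Moreover:*

*(iii) $n^{-1}\sum_j\big(\sum_iw_{ij}-1\big)^2\to0$ in probability.*

*Proof. Step 1: A local law of large numbers.* We claim that

$$\max_{i\le n}\ \max_{|\alpha|\le2p}\ \sup_{0\le r\le A}\left|\frac1k\sum_{j\ne i}U_{ij}^\alpha\mathbf 1\{|U_{ij}|\le r\}-\int_{|u|\le r}u^\alpha f(T_i+hu)\,du\right|\xrightarrow{P}0. \tag{7}$$

Fix $i,\alpha,r$ and condition on $T_i$. The summands are independent and bounded, and each is nonzero with probability at most $Ck/n$. The normalized sum has mean $1-1/n$ times the integral. By Bernstein's inequality, a discrepancy larger than a fixed $\delta>0$ has probability at most $2e^{-c_\delta k}$ for large $n$. Since $k/\log n\to\infty$, a union bound covers all $i$, all $\alpha$, and all $r$ in a finite grid of mesh $\delta$ in $[0,A]$.

Between consecutive grid points, each of the two terms in (7) varies by at most $C$ times the increment of the same term with $\alpha=0$. That increment is at most $C\delta$ when the grid discrepancies are at most $\delta$. This proves (7).

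Choose $\varepsilon_n\to0$ so that the left side of (7) is at most $\varepsilon_n$ with probability tending to one. Let $\Omega_n$ be this event, minus the null event that some finite distances tie or some $T_i$ lies outside the support. We work on $\Omega_n$ with $n$ large.

*Step 2: The design matrices.* By Assumption 1, $2\le\int_{|u|\le A}f(T_i+hu)\,du\le C$. By (7), between $k$ and $Ck$ indices $j\ne i$ satisfy $|U_{ij}|\le A$. In particular, $r_i:=\max_{j\in\mathcal N_i}|U_{ij}|\le A$. Define

$$\nu_i(du)=f(T_i+hu)\mathbf 1\{|u|\le r_i\}\,du.$$

Taking $r=r_i$ in (7) gives

$$\nu_i(\mathbb R^d)=1+O(\varepsilon_n),\qquad M_i=\int qq^\top d\nu_i+O(\varepsilon_n). \tag{8}$$

There is an $\eta>0$ such that, for every unit vector $\theta$, the set $\{|u|\le A:|\theta^\top q(u)|\le\eta\}$ has volume at most $1/(2\|f\|_\infty)$. Otherwise, compactness of the unit sphere would yield a nonzero polynomial vanishing on a set of positive volume.

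Each such set has $\nu_i$-mass at most $1/2$. Thus $\theta^\top M_i\theta\ge\eta^2/2-O(\varepsilon_n)$, and $\|M_i^{-1}\|\le C$. This argument includes points near the boundary of the support. Now (i) follows from (2), and (ii) is the identity $e_0^\top M_i^{-1}M_i=e_0^\top$.

*Step 3: The column sums.* Almost surely, $t=T_1$ is a continuity point of $f$ with $f(t)>0$. Fix such a $t$, and define $\rho$ and the positive definite matrix $M$ by

$$f(t)\int_{|u|\le\rho}du=1,\qquad M=f(t)\int_{|u|\le\rho}qq^\top du.$$

Only indices with $|U_{1i}|\le A$ contribute to $\sum_iw_{i1}$. Uniformly over these indices and over $|u|\le A$, we have $f(T_i+hu)\to f(t)$. Hence (8) gives

$$r_i\to\rho\quad\text{and}\quad M_i\to M,\qquad\text{uniformly over }\{i:|U_{1i}|\le A\}. \tag{9}$$

For $i\ne1$, the relation $1\in\mathcal N_i$ means $|U_{1i}|\le r_i$. By (7) and (9), replacing $r_i$ with $\rho$ changes this relation for only $o(k)$ indices. Since $U_{i1}=-U_{1i}$, another use of (7) yields

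$$\begin{aligned}\sum_iw_{i1}&=e_0^\top M^{-1}\frac1k\sum_{i\ne1}q(-U_{1i})\mathbf 1\{|U_{1i}|\le\rho\}+o(1)\\&=e_0^\top M^{-1}f(t)\int_{|u|\le\rho}q(-u)\,du+o(1).\end{aligned}$$

By symmetry of the ball, $f(t)\int_{|u|\le\rho}q(-u)\,du=Me_0$. Thus $\sum_iw_{i1}\to1$ in probability. The column sums are bounded on $\Omega_n$ by (i), so the averaging principle gives (iii). ∎

## Appendix C Proofs in the Continuous and Mixed Regimes

### C.1 Proof of Theorem 2

If $d_Z=0$, let the coarse event be that every stratum of positive probability contains at least $cn$ observations. For small $c$ its probability tends to one. On it, $w^C$ is symmetric, has row sums one, and has entries at most $C/n$.

In all cases, let $\Omega_n$ now be the intersection of the fine and coarse events, and work on it. When $d_Z\ge1$ we have $h_C\le h_F$. Lemma 2(i) therefore gives

$$|a_{ij}|\le\frac Ck,\qquad\sum_j(|a_{ij}|+|a_{ji}|)\le C,\qquad a_{ij}=0\ \text{ unless }|Z_i-Z_j|\le Ah_F. \tag{10}$$

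In particular,

$$\sum_{i,j}b_{ij}^2\le Cn/k. \tag{11}$$

*Step 1: The bias.* By Lemma 2(ii), $\sum_ja_{ij}Q(Z_j-Z_i)=0$ for every polynomial $Q$ of degree at most $p$. Assumption 2(i) and (10) then give

$$\Big|\sum_ja_{ij}\kappa(y,Z_j)\Big|\le Ch_F^{p+1}.$$

If $d_Z=0$, this sum equals $\kappa(y,Z_i)\sum_ja_{ij}=0$. Integrating against $P_{Z_i}(dy)$ and averaging over $i$ proves (a).

*Step 2: The variance tends to zero.* The rows of $a$ sum to zero, so

$$\sum_jb_{ij}=\sum_jw^F_{ji}-\sum_jw^C_{ji}=:\delta_i.$$

Lemma 2(iii) gives $n^{-1}\sum_i\delta_i^2\to0$ in probability. By Assumption 2(i) and (10), replacing $Z_j$ with $Z_i$ inside the braces defining $\ell_i$ changes $\ell_i$ by at most $Ch_F$. Hence $|\ell_i|\le C(|\delta_i|+h_F)$. By (4) and (11),

$$\tau_n^2\le C\Big(\frac1n\sum_i\delta_i^2+h_F^2+\frac1k\Big)\xrightarrow{P}0.$$

This proves (b).

*Step 3: A lower bound on the variance.* Define the symmetric array

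$$I_{ij}=\mathbf 1\{i\ne j,\ |(Z_i,X_i)-(Z_j,X_j)|\le Ah_F\}.$$

Lemma 2 gives $\sum_jI_{ij}\le Ck$ and $\sum_jw^F_{ij}I_{ij}=1$. For the coarse weights, we claim that

$$\sum_jw^C_{1j}I_{1j}\xrightarrow{P}\pi(Z_1,X_1). \tag{12}$$

There are three cases. In the first two, $\pi=0$.

- If $d_Z=0$, the sum is at most $Ck/n$.
- If $d_Z,d_X\ge1$, its absolute value is at most $(C/k)\,\#\{j\ne1:|Z_j-Z_1|\le Ah_C,\ |X_j-X_1|\le Ah_F\}$. The joint density is bounded, so this bound has expectation at most $C(n/k)h_C^{d_Z}h_F^{d_X}=Ch_F^{d_X}\to0$.
- If $d_X=0$, then $h_C=h_F$ and the sum equals $\sum_jw^C_{1j}\mathbf 1\{X_j=X_1\}$. Condition the latter on $X_1,Z_1,\dots,Z_n$. Its variance is at most $\sum_j(w^C_{1j})^2=O_P(1/k)$. Its mean is $\sum_jw^C_{1j}\pi(Z_j,X_1)$. This tends to $\pi(Z_1,X_1)$ by Lemma 2(i)–(ii), because $\pi(\cdot,X_1)=f_{Z,X}(\cdot,X_1)/f_Z$ is almost surely continuous at $Z_1$.

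This proves (12). Next, orthogonality gives

$$v(z,z')=\iint K^2\,dP_z\,dP_{z'}-\int\kappa(\cdot,z)^2dP_{z'}-\int\kappa(\cdot,z')^2dP_z+m(z,z')^2.$$

For fixed $z$, the first two terms are continuous in $z'$ by Assumption 2(ii), and the last two by Assumption 2(i). If $d_Z=0$, continuity is automatic. Together with (10) and (12), this gives

$$\sum_ja_{1j}I_{1j}v(Z_1,Z_j)\xrightarrow{P}v(Z_1,Z_1)\{1-\pi(Z_1,X_1)\}.$$

The averaging principle and the law of large numbers now yield

$$\frac1n\sum_{i<j}b_{ij}I_{ij}v(Z_i,Z_j)=\frac1n\sum_{i,j}a_{ij}I_{ij}v(Z_i,Z_j)\xrightarrow{P}\gamma>0.$$

By Cauchy–Schwarz and (4), with probability tending to one,

$$\Big(\frac{n\gamma}2\Big)^2\le\Big(\sum_{i<j}b_{ij}^2v(Z_i,Z_j)\Big)\Big(\sum_{i<j}I_{ij}v(Z_i,Z_j)\Big)\le n\tau_n^2\cdot Cnk.$$

Thus $\tau_n^2\ge c/k$.

*Step 4: Normal approximation.* Given $\mathcal G$, apply Lemma 1 to (3) with $\beta_{ij}=4\|K\|_\infty|b_{ij}|$. By (10), we may take $L=C$. By Step 3 and (11),

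$$\sigma^2=n\tau_n^2\ge cn/k,\qquad\|\beta\|_F^2\le Cn/k\le C\sigma^2.$$

The bound in Lemma 1 is therefore at most $C\sigma^{-2/5}\le C(k/n)^{1/5}$. This proves (c). ∎

### C.2 Proof of Corollary 1

By the conditional Chebyshev inequality and Theorem 2(b), for each $\varepsilon>0$,

$$P\big(\sqrt n\,|\Delta_n^{(p)}-B_n|>\varepsilon\big)\le\mathbb E\min(1,\tau_n^2/\varepsilon^2)\to0. \tag{13}$$

In case (i), Theorem 2(a) gives $\sqrt nB_n\to0$ in probability, and the claim follows.

In case (ii), parts (a) and (c) give $\sqrt nB_n/\tau_n\to0$ in probability. Taking expectations of the conditional distribution function in (c) gives $\sqrt n(\Delta_n^{(p)}-B_n)/\tau_n\Rightarrow N(0,1)$. Slutsky's theorem completes the proof. ∎

### C.3 Proof of Proposition 3

Here $D=1$ and $h_F=h_C=h=k/n$. Since $K(y,y')=(1+yy')/2$,

$$\kappa(y,z)=\tfrac12+\tfrac14yz^2,\qquad m(z,z')=\tfrac12+\tfrac18z^2z'^2.$$

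The densities are constant, $\kappa$ is smooth, $\pi=1/2$, and $\sigma^2(z)>0$ for $z>0$. The model therefore meets the distributional hypotheses of Theorem 11 of GGG.

Let $k$ satisfy Assumption 3. The rows of $a$ annihilate affine functions, so on $\Omega_n$,

$$B_n=\frac{h^2}{8n}\sum_iZ_i^2\sum_ja_{ij}\Big(\frac{Z_j-Z_i}h\Big)^2.$$

On either side, (9) holds with $M=\operatorname{diag}(1,\rho^2/3)$, and (7) then gives $\sum_jw_{1j}U_{1j}^2\to\rho^2/3$. The fine side has $\rho=1$ and the coarse side has $\rho=1/2$. By the averaging principle,

$$B_n/h^2\xrightarrow{P}\tfrac18\,\mathbb E[Z^2]\big(\tfrac13-\tfrac1{12}\big)=\tfrac1{96}.$$

For a fixed integer $s\ge1$, take $k=\lfloor n^{3/4}/s\rfloor$. Then $\sqrt n\,h^2\to s^{-2}$, so (13) gives $\Delta_n^{(1)}/h^2\to1/96$ in probability. In particular, $P(\Delta_n^{(1)}>0)\to1$.

By a diagonal argument, this last limit persists if $s=s_n\to\infty$ slowly enough, with $s_n\le\log n$. The resulting $k_n$ satisfies Assumption 3 and $\sqrt n\,(k_n/n)^2\to0$, which is the rate condition of GGG. ∎

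## Appendix D Proof in the Discrete Regime

*Proof of Theorem 1.* With probability tending to one, every cell of positive probability contains at least two observations. Then $a$ is symmetric, has zero row sums, and vanishes unless $Z_i=Z_j$. Hence $B_n=0$ and $\ell_i=0$, and (3) becomes

$$n\Delta_n=\sum_{z,x}\frac{S_{zx}}{n_{zx}-1}-\sum_z\frac{S_z}{n_z-1}.$$

Here $n_{zx}$ and $n_z$ are the cell counts. The quantities $S_{zx}$ and $S_z$ are the sums of $H_{z,z}(Y_i,Y_j)$ over ordered pairs $i\ne j$ in the corresponding cell.

By orthogonality, each of these sums has second moment $O(n^2)$. We may therefore replace each denominator with $n$ times the cell probability, at a total cost of $o_P(1)$. With $W_i=(Z_i,X_i,Y_i)$, this gives

$$n\Delta_n=\frac1n\sum_{i\ne j}J(W_i,W_j)+o_P(1).$$

The kernel $J$ is bounded and symmetric, and $\mathbb EJ(w,W_1)=0$ under $H_0$. For any such kernel, $n^{-1}\sum_{i\ne j}J(W_i,W_j)\Rightarrow\sum_r\lambda_r(N_r^2-1)$, where the $\lambda_r$ are its eigenvalues on $L^2(P)$ (Serfling, 1980, Section 5.5.2). ∎
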